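# A Cube Law for Edge-by-Edge Sampling of Kronecker Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large Kronecker graphs are usually generated edge by edge, as in R-MAT. Moreno et al. showed that this does not reproduce the Kronecker Product Graph Model (KPGM) exactly. We determine when the error survives as the graph grows. Fix a seed with entries in $[0,1)$, entry sum above 1, and at least two distinct positive entries. Let $S_j$ be the sum of the $j$th powers of the entries. The total variation distance between sampler and model tends to 0 if $S_3<1$. It tends to 1 if $S_3>1$, and no change of seed or stopping rule helps. For unions of $r$ edge-by-edge samples, the threshold is $S_{2r+1}=1$. Our main results concern graphs observed without vertex labels, for positive symmetric seeds and samplers that use the model's seed. Here a growth rate $\kappa$ decides whether the cube law persists. If $\kappa^3\ge S_3$, it persists for almost every seed. It also holds for every nonconstant $2\times2$ core–periphery seed. If $\kappa^3<S_3$, it fails: for suitable multiples of the seed, the labeled distributions become singular while the unlabeled distributions merge.**

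## I. Introduction

Kronecker graphs are used in two forms. Structural theorems are usually proved for the KPGM [2], which has independent edges (e.g., [4], [5], [6]). Large instances are usually produced by drawing edges one at a time [2], [3]. Moreno, Pfeiffer, Neville and Kirshner [1] proved that the two distributions are unequal, even if repeated edges are redrawn, and gave an exact sampler.

Unequal distributions may still be indistinguishable at large sizes. If they are, theorems about the model transfer to the generator, and experiments with the generator are valid evidence about the model. Moreover, network statistics such as degrees, clustering and spectra do not see the Kronecker labels of the vertices. The practical question is therefore whether any statistic of the *unlabeled* graph can detect the error.

For labeled graphs, we show that the answer depends on whether the cubes of the seed entries sum to more than 1 (Theorem 1). Near this threshold, the error is carried by an exponentially small fraction of the edges, which we call critical. Without labels, the answer depends on how these edges sit in the graph. If many paths join their endpoints, their exact model probabilities can be read from the graph, and a polynomial-time test finds the error (Theorem 2). If they are bridges, a symmetry hides part of the error and the threshold moves (Theorem 3). Theorems 2 and 3 assume positive symmetric seeds, and Theorem 2 excludes a null set of them.

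The Poisson description of edge-by-edge sampling appears in [7], and its difference from coin flipping is discussed in [8]. Chin et al. [9] compare several R-MAT variants with the KPGM asymptotically for $2\times2$ seeds. The closest general result is Janson's criterion for asymptotic equivalence of labeled edge-independent graphs [10]. It already involves sums of cubed edge probabilities, and Theorem 1(a) is the same calculation. Liao et al. [11] study approximate inference from unlabeled Kronecker graphs. To our knowledge, the lower bound against all seeds and stopping rules and both unlabeled theorems are new.

## II. Background

### A. Kronecker Product Graph Model

**Model:** Fix a $b\times b$ seed $\Theta$ with entries in $[0,1)$, and put $S_j=\sum_{xy}\theta_{xy}^j$. The $N=b^K$ vertices are the strings in $[b]^K$. Each ordered pair, or *cell*, $(u,v)$ is an edge independently with probability $p_{uv}=\prod_k\theta_{u_kv_k}$. Call this law $P_o$.

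We assume $S_1>1$, so that the number of edges grows. We also assume that $\Theta$ has two distinct positive entries, which excludes the Erdős–Rényi case.

**Groups:** The *type* of a tuple of strings records how often each pattern of digits occurs among the $K$ positions. We treat it as a table of counts or as a probability distribution. The cells of one type form one of the equal-probability groups of [1]. A type $\gamma$ contains $K^{O(1)}e^{KH(\gamma)}$ tuples, where $H$ is entropy.

**Conventions:** Limits are taken as $K\to\infty$. The constants $C$ and $\beta>0$ do not depend on $K$ and may change from line to line. We write $x\approx y$ for $x=(1+O(e^{-\beta K}))y$. Total variation distance is $d$, and $d_{\rm iso}\le d$ is the total variation distance between the induced laws on isomorphism classes.

### B. Edge-by-Edge Sampling

**Sampling:** A *stream* with seed $\Theta$ is a sequence of independent cells with probabilities $p_{uv}/S_1^K$. An edge-by-edge sampler outputs the distinct cells in an initial segment of a stream. Two stopping rules are standard.

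- $P_e$ stops after a Poisson number of draws with mean $S_1^K$.
- $P_{er}$ stops after $X$ distinct cells, where $X$ is an independent Normal variable with mean $S_1^K$ and variance $S_1^K-S_2^K$, rounded to the nearest feasible integer. This is the rejection sampler tested in [1].

**Continuous time:** Equivalently, cell $(u,v)$ receives *balls* at Poisson rate $p_{uv}$. The graph $G_t$ of cells occupied at time $t$ has independent edges with probabilities $1-e^{-tp_{uv}}$. Every stopping rule outputs some $G_t$, and $G_1$ has law $P_e$.

**Lemma 1.** *If $S_2^2<S_1$, then $d(P_e,P_{er})\to0$.*

By Cauchy–Schwarz, $S_2^2<S_1S_3$, so the lemma applies whenever $S_3\le1$. Proofs are deferred to the appendix.

## III. Labeled Graphs

### A. Representation

The KPGM is the set of occupied cells when ball counts are Poisson with means
$$\lambda_{uv}=-\log(1-p_{uv})=\sum_{l\ge1}p_{uv}^l/l .$$
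Term $l$ is an edge-by-edge sample with seed $(\theta_{xy}^l)$ and a Poisson number of draws with mean $S_l^K/l$. Let $P_r$ be the law of the union of the first $r$ such samples, so that $P_1=P_e$.

An *$r$-stream sampler* outputs the union of initial segments of $r$ independent streams. Its nonnegative $b\times b$ seeds may depend on $K$, and the segment lengths may depend arbitrarily on the draws.

### B. Algorithm

Choose a type with counts $K\theta_{xy}^{2r+1}/S_{2r+1}+O(1)$ that is zero wherever $\Theta$ is. Fix two positive seed entries with ratio $z\ne1$. Moving $j$ units between them gives a group $C_j$ of $T_j$ cells with probability $p_j=p_0z^j$, for $0\le j\le2r$.

**Algorithm 1 (labeled test).** Accept if, for every $j$, the fraction of cells of $C_j$ that are edges is within $\varepsilon_K=\max_i K\sqrt{p_i/T_i}$ of $p_j$.

### C. Analysis

**Theorem 1.** *Fix $r\ge1$.*

*(a) $d(P_o,P_r)\le C\,S_{2r+1}^{K/2}$.*

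*(b) If $S_{2r+1}>1$, Algorithm 1 accepts the KPGM with probability tending to 1. It accepts the output of an $r$-stream sampler with probability tending to 0, uniformly over all such samplers.*

Taking $r=1$ and using Lemma 1 gives the cube law.

**Corollary 1.** *For $P\in\{P_e,P_{er}\}$, the distance $d(P_o,P)$ tends to 0 if $S_3<1$ and to 1 if $S_3>1$.*

## IV. Unlabeled Graphs

In this section $\Theta$ is symmetric with entries in $(0,1)$. Its row sums are $\rho_x$.

### A. Representation

The critical edges have type near $\gamma^*_{xy}=\theta_{xy}^3/S_3$. Let $\nu$ be the common marginal of $\gamma^*$. For a pair of digits $(X,Y)$ with law $\gamma$, put
$$a(\gamma)=H(Y|X)+\mathbb E\log\theta_{XY},\qquad a'(\gamma)=H(X|Y)+\mathbb E\log\theta_{XY}.$$
A vertex whose digit frequencies are those of $X$ expects about $e^{Ka(\gamma)}$ out-edges of type $\gamma$.

Call a digit law *heavy* if $\mathbb E\log\rho_X>0$. Vertices with heavy frequencies have exponentially large degree. Since $a(\gamma)\le\mathbb E\log\rho_X$, the first marginal of $\gamma$ is heavy whenever $a(\gamma)>0$.

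A *route* is a Markov chain $X_0,X_1,\dots$ on $[b]$, not necessarily homogeneous, with $X_0\sim\nu$. Let $a_j$ and $a'_j$ be the exponents of $(X_{j-1},X_j)$, and let $A_j=a_1+\dots+a_j$. Define
$$\log\kappa=\inf_{L\ge1}\ \max_{\text{routes of length }L}\ \min_{1\le j\le L}\frac{A_j}{j}. \tag{1}$$
Thus $\kappa$ measures the best growth that paths from a critical edge can sustain at every length. Constraints on all partial sums of this kind are familiar from the generalized random energy model [13].

Multiplying $\Theta$ by $c$ multiplies $\kappa$ by $c$, so $\kappa^3/S_3$ does not change. The route with transitions $\theta_{xy}/\rho_x$ and the case $L=1$ give
$$\min_x\log\rho_x\le\log\kappa\le\sum_x\nu_x\log\rho_x. \tag{2}$$
The stationary route with pair law $\gamma^*$ gives, for $(X,Y)\sim\gamma^*$,
$$\log\kappa\ge\tfrac13\log S_3+H(Y|X)-\tfrac13H(X,Y). \tag{3}$$

### B. Algorithm

We recover $p_{uv}$ from a weighted count of paths from $u$ to $v$. The weights must select paths that are plentiful enough for the count to concentrate. They must also be computable without labels, so we place them only on vertices of large degree. The next lemma meets both requirements.

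Take positive vectors $F_1,\dots,F_{n-1}$ on $[b]$ and a law $\omega$ on $[b]^2$. Let $\mathbb P_\omega$ be the law of $(X_0,\dots,X_n)$ in which $(X_0,X_n)\sim\omega$ and, given the ends, the other digits have probability proportional to
$$\prod_{j=1}^n\theta_{X_{j-1}X_j}\prod_{j=1}^{n-1}F_j(X_j).$$
For $J\subseteq\{1,\dots,n\}$, let $V(J)=\bigcup_{j\in J}\{j-1,j\}$. For a law $\sigma$ on $[b]^{n+1}$, put
$$e_\sigma(J)=H_\sigma(X_{V(J)}\mid X_0,X_n)+\sum_{j\in J}\mathbb E_\sigma\log\theta_{X_{j-1}X_j}.$$

**Lemma 2.** *If $\kappa>1$, there are $n\ge2$ and positive rational vectors $F_j=F_{n-j}$ with the following property. For every $\omega$ with both marginals $\nu$, the law $\sigma=\mathbb P_\omega$ satisfies:*

*(i) $e_\sigma(J)>0$ for every nonempty $J$;*

*(ii) for $0<j<n$, either $F_j=\mathbf 1$ or the law of $X_j$ is heavy.*

Regard the $F_j$ as diagonal matrices, and put $\Xi=\Theta F_1\Theta\cdots F_{n-1}\Theta$. Let $U$ be the set of vertices whose digit counts $k_x$ satisfy $|k_x-K\nu_x|\le\sqrt K$ for all $x$.

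**Algorithm 2 (edge probabilities without labels).** The parameters are a small $\zeta>0$ and a large integer $\tau$.

1. Mark each vertex $v$ of out-degree at least $e^{\zeta K}$. Assign it the digit counts $(k_x)$ for which $\prod_x\rho_x^{k_x}$ is closest in ratio to its out-degree. Put $F_j(v)=\prod_xF_j(x)^{k_x}$.
2. Select $U$ from the marked vertices, using the assigned counts.
3. For distinct $u,v\in U$, consider the directed paths $u=v_0,\dots,v_n=v$ with distinct vertices in which $v_j$ is marked whenever $F_j\ne\mathbf 1$. Give such a path weight $\prod_{j:F_j\neq\mathbf 1}F_j(v_j)$. Let $Z(u,v)$ be the least total weight that remains after deleting at most $n\tau$ edges.
4. Among the types $\Gamma$ consistent with the counts of $u$ and $v$, find the one for which $\prod\Xi_{xy}^{\Gamma_{xy}}$ is closest in ratio to $Z(u,v)$. Report $p_{uv}=\prod\theta_{xy}^{\Gamma_{xy}}$. For $u=v$, use the counts alone.

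Ties are broken by a fixed order on count tables, so the algorithm commutes with relabeling. Since $n$ and $\tau$ are constants, it uses $N^{O(1)}$ arithmetic operations.

### C. Analysis

**Lemma 3.** *There is a Lebesgue-null set $\mathcal N$ of symmetric seeds, containing no $2\times2$ seed with $\theta_{11}\ne\theta_{22}$, for which the following holds. Let $\Theta\notin\mathcal N$ have $\kappa>1$, and let $G$ have independent edges with probabilities $\approx p_{uv}$, uniformly in $u,v$. For suitable $\zeta$ and $\tau$, Algorithm 2 finds $U$ and every $p_{uv}$ on $U\times U$ with probability $1-O(N^{-6})$.*

**Theorem 2 (visible error).** *Let $\Theta\notin\mathcal N$ be symmetric with entries in $(0,1)$, $S_3>1$ and $\kappa>1$. There is a polynomial-time test, depending only on the isomorphism class, that accepts the KPGM with probability tending to 1. It accepts an edge-by-edge sample with seed $\Theta$ with probability tending to 0, uniformly over stopping rules.*

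**Theorem 3 (hidden error).** *Let $\Theta$ be symmetric and positive, with $S_3=1$ and $\kappa<1$. There is $c_0>1$ such that, for every seed $c\Theta$ with $1<c<c_0$ and for $P\in\{P_e,P_{er}\}$,*
$$d(P_o,P)\to1\qquad\text{but}\qquad d_{\rm iso}(P_o,P)\to0 .$$

The two theorems are complementary. If $\kappa^3\ge S_3$, then $S_3>1$ forces $\kappa>1$, and the cube law holds without labels outside $\mathcal N$. If $\kappa^3<S_3$, rescaling to $S_3=1$ gives $\kappa<1$, and the cube law fails on an interval of multiples of the seed.

**Corollary 2.** *Let $b=2$, $1>\theta_{11}\ge\theta_{12}=\theta_{21}\ge\theta_{22}>0$, $\theta_{11}>\theta_{22}$ and $S_1>1$. For $P\in\{P_e,P_{er}\}$, the distance $d_{\rm iso}(P_o,P)$ tends to 0 if $S_3<1$ and to 1 if $S_3>1$.*

## V. Examples

The table applies Corollary 1 to one comparison seed and to the three seeds used in [1].

| Seed | $S_1$ | $S_3$ | $\lim d$ |
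|---|---|---|---|
| [.8 .6; .6 .2] | 2.20 | 0.952 | 0 |
| [.9 .7; .5 .1] | 2.20 | 1.198 | 1 |
| Email | 3.31 | 1.677 | 1 |
| GRQC | 3.63 | 2.852 | 1 |

For the first seed, the expected number of repeated draws has order $S_2^K=1.4^K$. The sampler is nevertheless asymptotically correct.

By (2), $\kappa>1$ whenever all row sums exceed 1. For a seed $[x\ y;\ y\ x]$, (2) gives $\kappa=x+y$. Hence $\kappa^3<S_3$ exactly when $\max(x/y,y/x)>2+\sqrt3$, and Theorem 3 applies to multiples of these seeds.

## VI. Conclusions

The error identified in [1] vanishes asymptotically when $S_3<1$. When $S_3>1$, it cannot be tuned away in labeled graphs. For positive symmetric seeds, up to a null set, the same threshold governs unlabeled graphs exactly when $\kappa^3\ge S_3$.

We have not located the unlabeled threshold when $\kappa^3<S_3$. Our results place it, in the scale of multiples of a generic seed, strictly above $S_3=1$ and no later than $\kappa=1$, provided that point has entries below 1. Unlabeled graphs with asymmetric seeds or retuned samplers also remain open.

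## Appendix

**Proof of Lemma 1:** Put $M=S_1^K$, and let $Q_t$ be the law of $G_t$. We use the classical integral representation of successive sampling (cf. [12]). The process leaves an edge set $A$ at rate $R_A=M-\sum_Ap_{uv}$, so it visits $A$ with probability $R_A\int_0^\infty Q_t(A)\,dt$. Therefore
$$\frac{P_{er}(A)}{P_e(A)}=\Pr(X=|A|)\,R_A\int_0^\infty e^{\ell(t)}dt,\qquad \ell(t)=\log\frac{Q_t(A)}{Q_1(A)}.$$
Here $\ell'(1)=\sum_A p_{uv}/(1-e^{-p_{uv}})-M$, and $\ell''(t)\sim-|A|/t^2$ uniformly on $(0,2]$.

Let $A\sim P_e$. The quantity $\ell'(1)-(|A|-M)$ is nonnegative and has mean at most $S_2^K=o(\sqrt M)$. Hence $z=(|A|-M)/\sqrt M$ is tight, and $\ell'(1)/\sqrt M-z\to0$ in probability. Up to factors tending to 1 in probability,
$$\Pr(X=|A|)=\frac{e^{-z^2/2}}{\sqrt{2\pi M}},\qquad R_A=M,\qquad \int e^{\ell}\ge\sqrt{\frac{2\pi}M}\,e^{z^2/2}.$$
Thus $d(P_e,P_{er})=\mathbb E(1-P_{er}/P_e)_+\to0$. ∎

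**Proof of Theorem 1:** (a) Independent Poisson vectors with means $\lambda$ and $\lambda'$ have total variation distance at most $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. Truncating the series for $\lambda_{uv}$ after $r$ terms changes it by at most $Cp_{uv}^{r+1}$ and leaves at least $p_{uv}$. The squared norm is therefore at most $C\sum p_{uv}^{2r+1}=CS_{2r+1}^K$.

(b) By Stirling's formula, $T_jp_j^{2r+1}\ge S_{2r+1}^KK^{-O(1)}$, and the $T_j$ are within constant factors of one another. So $\varepsilon_K=o(p_0^{r+1})$. Chebyshev's inequality shows that the KPGM is accepted with probability tending to 1.

Now run $r$ streams in continuous time. Stream $i$ hits each cell of $C_j$ at a rate of the form $c_iz_i^j$. Ignore streams with $c_i=0$, and rescale the other clocks so that $\max_jc_iz_i^j=1$. At the time vector $t$, cells of $C_j$ are occupied independently with probability
$$q_j=1-e^{-\lambda_j(t)},\qquad \lambda_j(t)=\sum_it_ic_iz_i^j.$$
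Let $\hat q_j$ be the occupied fraction. Apply Bernstein's inequality on a grid of mesh $N^{-2}$ and use monotonicity between grid points. With probability $1-o(1)$, uniformly in the seeds,
$$|\hat q_j-q_j|\le C\big(K\sqrt{q_j/T_j}+K^2/T_j\big)\quad\text{for all } j \text{ and all } t\in[0,1]^r.$$

On this event, if some $t_i\ge1$, monotonicity gives some $\hat q_j\ge1/2$, and the test rejects. If it accepts at $t\in[0,1]^r$, then $q_j=O(p_j)$, and so $|q_j-p_j|=O(\varepsilon_K)$. Consequently
$$\lambda_j(t)=-\log(1-p_j)+o(p_0^{r+1}).$$

The Hankel matrix $(\lambda_{j+k}(t))_{0\le j,k\le r}$ has rank at most $r$. In contrast,
$$\big(-\log(1-p_{j+k})\big)_{j,k}=\sum_{l\ge1}\frac{p_0^l}{l}\,v_lv_l^{\mathsf T},\qquad v_l=(1,z^l,\dots,z^{lr})^{\mathsf T}.$$
The vectors $v_1,\dots,v_{r+1}$ are fixed and linearly independent, so this matrix has least eigenvalue at least $\beta p_0^{r+1}$. This is a contradiction, and the test rejects at every $t$. ∎

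**A variational formula.** Routes of length $L$ correspond to consistent sequences of pair laws. These form a compact convex set on which each $a_j$ is concave. For $w_1\ge\dots\ge w_L>0$, define
$$f_L=\mathbf 1,\qquad f_j=(\Theta f_{j+1})^{w_{j+1}/w_j},$$
with entrywise powers. Backward induction with the Gibbs variational principle gives
$$\max_{\text{routes}}\sum_jw_ja_j=w_1\sum_x\nu_x\log(\Theta f_1)(x). \tag{4}$$
The unique maximizer has $j$th transition matrix
$$\theta_{xy}f_j(y)/(\Theta f_j)(x). \tag{5}$$
For any route of the form (5), call $f_j/\Theta f_{j+1}$ its *tilt* at position $j$.

**Proof of Lemma 2:**

*Step 1: a growing route tilted only at heavy positions.* Fix $0<\eta<\log\kappa$ and $L$ with $2L\eta>\log b$. For $d_1,\dots,d_{L-1}\ge0$ and $d_L=1$, put
$$\Psi(d)=\max_{\text{routes}}\sum_jd_j(A_j-j\eta).$$
By (1), $\Psi(d)\ge(\log\kappa-\eta)\sum_j jd_j$, so $\Psi$ attains a positive minimum. The maximizing route is given by (5) with $w_j=\sum_{i\ge j}d_i$. It is unique, so $\partial\Psi/\partial d_j=A_j-j\eta$.

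At the minimum, therefore, $A_j\ge j\eta$ for $j<L$, with equality if $d_j>0$. Also $A_L-L\eta=\Psi>0$. If the tilt at $0<j<L$ is not $\mathbf 1$, then $d_j>0$. This gives $a_{j+1}\ge\eta$, so position $j$ is heavy.

*Step 2: a periodic continuation.* We have
$$a_j+a_j'=2a_j+H(X_{j-1})-H(X_j). \tag{6}$$
The sum of (6) over $j\le L$ is positive. Let $i$ be the first index with $a_i+a'_i>0$. Put $h=i-1$ if $a_i>0$, and $h=i$ otherwise. Let $\mu$ be the law of $X_h$. The law of step $i$, transposed in the second case, has first marginal $\mu$ and satisfies $\min(a,a+a')>\delta_0$ for some $\delta_0>0$. In particular, $\mu$ is heavy.

Let $\gamma$ maximize $a+a'$ among laws with first marginal $\mu$ and $a\ge\delta_0$. It has full support. Otherwise, mixing in a positive law with weight $\epsilon$ would raise $H(Y|X)$ by order $\epsilon\log(1/\epsilon)$ and lower the other terms by $O(\epsilon)$. It also maximizes $H(\gamma)+\mathbb E\log\theta$ given its two marginals. Hence $\gamma_{xy}=g_x\theta_{xy}g'_y$ for positive vectors $g,g'$.

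Let $\mu'$ be the second marginal. If $a'(\gamma)>0$, then $\mu'$ is heavy. Otherwise $a\ge a+a'>\delta_0$, so the constraint on $a$ is inactive. The Lagrange equations then allow $g'=\sqrt{\mu'}$, and summing over $x$ gives $g'=\Theta g$.

Keep the first $h$ steps of the route, and then alternate $\gamma$ and $\gamma^{\mathsf T}$ forever. The new steps have the form (5), with $f=g'$ and $f=g$ in turn. The resulting route has tilt $\mathbf 1$ at every position $j\geq1$ that is not heavy.

*Step 3: every set of steps grows.* For a finite set $J$ of steps of this route, put
$$e(J)=H(X_{V(J)}\mid X_0)+\sum_{j\in J}\mathbb E\log\theta_{X_{j-1}X_j}.$$
Let $\delta=\min\{\eta,\ a(\gamma),\ (a(\gamma)+a'(\gamma))/2\}$. We claim that $e(J)\ge\delta|J|$.

Note that $A_t\ge\delta t$ for all $t$. Also $A_t-A_s\ge\delta(t-s)$ whenever $t\ge s\ge h$ and $s-h$ is even. Split $J$ into maximal intervals $(s_l,t_l]$, and put $t_0=0$. Then
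$$e(J)=\sum_l\big[H(X_{s_l}\mid X_{t_{l-1}})+A_{t_l}-A_{s_l}\big].$$
There are three kinds of term.

- If $s_l<h$, all steps in the preceding gap have $a_j+a'_j\le0$. By (6),
$$2(A_{s_l}-A_{t_{l-1}})\le H(X_{s_l})-H(X_{t_{l-1}})\le H(X_{s_l}\mid X_{t_{l-1}}).$$
So the term is at least $A_{t_l}-A_{t_{l-1}}$. These terms come first and telescope to some $A_t\ge\delta t$.
- If $s_l-h$ is even and nonnegative, the term is at least $\delta(t_l-s_l)$.
- If $s_l-h$ is odd and positive, the entropy is at least $H(X_{s_l}\mid X_{s_l-1})\ge a_{s_l}$. So the term is at least $A_{t_l}-A_{s_l-1}\ge\delta(t_l-s_l)$.

Adding them proves the claim.

*Step 4: fixing both ends.* Take a large even $n$ with $n/2-h$ even. Follow the route for $n/2$ steps and then follow its time reversal. This chain is symmetric under reversal and agrees with the route up to position $n-h$. Its conditional law given the ends has the form in the definition of $\mathbb P_\omega$. For $j<n/2$, the vector $F_j$ is the tilt at $j$, and the middle position is heavy.

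Transition probabilities are bounded below uniformly in $n$. Thus past and future separated by $s$ steps are independent up to a factor $1+O(e^{-\beta s})$. Every position is far from at least one end, so all single-position marginals under $\mathbb P_\omega$ differ by $o(1)$ from those of the chain as $n\to\infty$. This proves (ii).

For (i), let $\sigma=\mathbb P_\omega$. By the Markov property, $e_\sigma(J)$ is the expectation of a sum of bounded functions of two positions. These are the logarithms of transition probabilities between consecutive elements of $V(J)\cup\{0,n\}$, one term for the two ends, and the terms $\log\theta$. Each interior position occurs at most four times.

If both positions of a term are at distance at least $s$ from the ends, changing the law of the ends alters its expectation by $O(e^{-\beta s})$. The total change is $O(1)$. Removing the conditioning on $X_n$ and discarding the last $h$ steps also cost $O(1)$. So $e_\sigma(J)\ge\delta|J|-C$, with $C$ independent of $n$. This settles $|J|>C/\delta$.

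If $|J|\le C/\delta$, then $J$ misses an interval of length $\Omega(n)$ inside $[h,n-h]$. Let $J_1$ be the part of $J$ before it and $J_2$ the mirror image of the part after it. Given the ends, the two parts are asymptotically independent, and each depends only on its own end. Since both marginals of $\omega$ are $\nu$,
$$e_\sigma(J)=e(J_1)+e(J_2)+o(1)\ge\delta-o(1).$$
So (i) holds for large $n$, uniformly in $\omega$. Finally, replace each $F_j\ne\mathbf 1$ by a nearby rational vector, preserving $F_j=F_{n-j}$. The strict inequalities persist. ∎

**Proof of Lemma 3:**

*Separation.* Fix $n$ and rational $F_j=F_{n-j}$. The map $\Theta\mapsto\Xi$ is a polynomial map on symmetric matrices. At $\Theta=I$, its derivative multiplies each entry by a positive number. So its Jacobian is nonzero almost everywhere, and preimages of null sets are null. The map $\Theta\mapsto\rho$ is linear and onto.

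By Borel–Cantelli, almost every $y\in\mathbb R^D$ satisfies $|\langle k,y\rangle|\ge\beta\|k\|^{-D}$ for all nonzero integer vectors $k$. There are only countably many choices of $(n,F)$. Hence, outside one null set:

- distinct digit counts give values of $\sum_x k_x\log\rho_x$ that differ by at least $K^{-C}$;
- types with the same marginals and different values of $p$ give values of $\sum\Gamma_{xy}\log\Xi_{xy}$ that differ by at least $K^{-C}$.

For $b=2$ and $\theta_{11}\ne\theta_{22}$, both statements always hold. The first follows from $\rho_1\ne\rho_2$. For the second, types with given marginals form a one-parameter family. Along it, $p$ varies only if $\det\Theta\ne0$, and in that case $\det\Xi\neq0$.

*Degrees.* By Chernoff bounds, with probability $1-e^{-\Omega(K^2)}$ every marked vertex has out-degree $\approx\prod_k\rho_{v_k}$, and every vertex with $\prod_k\rho_{v_k}\ge e^{2\zeta K}$ is marked. By (2), $\nu$ is heavy. So steps 1 and 2 are correct for small $\zeta$.

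*Paths.* Fix distinct $u,v\in U$ of type $\omega$, and put $\xi=\prod_k\Xi_{u_kv_k}$. It suffices to show that $Z(u,v)\approx\xi$ with probability $1-O(N^{-8})$.

Give each vertex sequence from $u$ to $v$ its weight, computed from the true labels, times $\prod_jp_{v_{j-1}v_j}$. These numbers sum to $\xi$. After normalization, the $K$ digit sequences are independent, with the conditional laws that define $\mathbb P_\omega$. Call a sequence *near* if its type is within $\epsilon$ of $\mathbb P_\omega$. By Hoeffding's inequality, the other sequences contribute $O(e^{-\beta K})\xi$.

The marginals of $\omega$ tend to $\nu$. Choose $\epsilon$ and $\zeta$ small. By compactness, Lemma 2 then holds for all near types with a uniform margin, and near sequences are marked wherever required. They also have distinct vertices, because $\mathbb P_\omega$ gives all interior digit patterns probability bounded below.

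We use the Kim–Vu inequality [14]. Let $Y$ be a multilinear polynomial of degree at most $n$ with nonnegative coefficients in $D$ independent Bernoulli variables. Put $E'=\max_{A\ne\emptyset}\mathbb E\,\partial_AY$ and $E=\max(\mathbb EY,E')$. Then, for $s>1$,
$$\Pr\big(|Y-\mathbb EY|>C_ns^n\sqrt{EE'}\big)\le C_nD^{n-1}e^{-s}.$$

Let $Y$ count the paths of one near type $\sigma$. Sequences of this type have $K^{O(1)}e^{KH_\sigma(X_{V(J)}|X_0,X_n)}$ restrictions to the positions $V(J)$. By symmetry, each restriction has equally many extensions. Placing a given set $A$ of edges at the steps $J$ therefore contributes at most $K^{O(1)}e^{-Ke_\sigma(J)}\mathbb EY$ to $\mathbb E\,\partial_AY$. So $E'\le e^{-\beta K}\mathbb EY$.

Apply the inequality with $s=K^2$ to $Y$ and to its first derivatives. With probability $1-e^{-\Omega(K^2)}$, we have $Y\approx\mathbb EY$, and no edge lies on more than $O(e^{-\beta K})\mathbb EY$ of these paths. Summing over the $K^{O(1)}$ near types, the near paths have total weight $\approx\xi$, even after any $n\tau$ deletions.

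For the other paths we use the deletion method [15]. Their expected total weight is at most $W=Ce^{-\beta K}\xi$. Suppose that more than $e^{\beta K/2}W$ remains after every deletion of at most $n\tau$ edges. Then the ordered $\tau$-tuples of edge-disjoint such paths have total product weight at least $(e^{\beta K/2}W)^\tau$. The expectation of this total is at most $W^\tau$. So the event has probability at most $e^{-\beta\tau K/2}\le N^{-8}$ for large $\tau$. Hence $Z(u,v)\approx\xi$. ∎

**Proof of Theorem 2:** Put $M=S_1^K$. Reject unless the number of edges is within $M^{2/3}$ of $M$. Then run Algorithm 2, and run Algorithm 1 with $r=1$ on the sets
$$C_j'=\{(u,v)\in U\times U:\ p_{uv}=p_j\}\supseteq C_j,$$
keeping the same $\varepsilon_K$. By Lemma 3 and Chebyshev's inequality, the KPGM is accepted with probability tending to 1.

For the sampler, concentration and monotonicity of the edge count give the following for a small $\beta$. With probability $1-o(1)$, only times with $|t-1|\le e^{-\beta K}$ pass the first check. At these times $1-e^{-tp_{uv}}\approx p_{uv}$.

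Cover this interval by a grid of mesh at most $N^{-5}$. The total arrival rate is at most $N^2$, so with probability $1-o(1)$ no grid interval receives two balls. Every graph visited then occurs at a grid time. By Lemma 3 and a union bound, Algorithm 2 is correct on all of them.

The rates on the sets $C'_j$ form a geometric progression, and $|C_j'|\ge T_j$. The proof of Theorem 1(b) therefore shows that all these graphs are rejected. ∎

**Proof of Theorem 3:** If $\Theta$ had rank one, (3) would give $\kappa\ge1$. So its rank is at least two. Corollary 1 gives $d\to1$, and Lemma 1 applies for $c$ near 1. It remains to bound $d_{\rm iso}(P_o,P_e)$.

Fix $c_1>1$ so that $\Theta_1=c_1\Theta$ has entries below 1 and $\kappa(\Theta_1)<1$. Let $p$ and $\lambda$ refer to the seed $c\Theta$, with $1<c\le c_1$. Interpolate between the two models by Poisson ball counts with means
$$\lambda^s=p+s(\lambda-p),\qquad 0\le s\le1.$$
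For large $K$, we have $p\le\lambda^s\le2p$ and $0\le\phi:=(\lambda-p)/\lambda^s\le p$.

*Step 1: a symmetry.* Let $m=\lfloor\epsilon_0K\rfloor$ and $K'=K-m$, with $\epsilon_0$ chosen in Step 4. Split each label into a prefix of $m$ digits and a suffix. Projecting the balls onto suffixes gives a *coarse* multigraph. Each coarse ball carries a mark $(x,y)$, its two prefixes. Given the coarse multigraph, the marks are independent. The law of each mark is invariant under permuting the $m$ positions of $x$ and $y$ together.

Ignore directions, and call the components left after deleting the coarse bridges *blocks*. For each block, choose an independent uniform permutation of the $m$ positions, and apply it to the prefixes of all vertices over that block. This preserves the isomorphism class.

Given the permutations, marks inside blocks keep their laws. The law of a bridge mark changes only through the relative permutation of its two blocks. These relative permutations are independent and uniform, because the bridges form a forest on the blocks. So after the operation the marks are again independent. On each bridge, $x$ and $y$ are independent and uniform given their digit counts.

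The unlabeled graph can therefore be generated, by a rule that does not depend on $s$, from the following statistic $T$: the coarse multigraph, the marks of the non-bridges, and the digit counts of $x$ and $y$ on each bridge.

*Step 2: information.* Group the cells into *classes* by their two suffixes and the digit counts of their two prefixes. Let $\bar\phi$ be the $\lambda^s$-weighted mean of $\phi$ over a class. If $n_e$ is the number of balls in cell $e$, the derivative in $s$ of the log-likelihood is $\sum_e(n_e-\lambda_e^s)\phi_e$. Its conditional expectation given $T$ is
$$\sum_e(n_e-\lambda^s_e)\bar\phi_e+\sum_{\text{non-bridge balls}}(\phi-\bar\phi). \tag{7}$$
The derivative of the probability of any $T$-event is bounded by the $L^2$ norm of (7).

The first sum has second moment
$$\sum_e\lambda^s_e\bar\phi_e^2\le\sum_{\text{classes}}\frac{(\sum p^2)^2}{\sum p}=c^{3K}B,\qquad B=\sum_\alpha\frac{(\sum_\alpha w^2)^2}{\sum_\alpha w}.$$
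Here $w(x,y)=\prod_{k\le m}\theta_{x_ky_k}$, and $\alpha$ ranges over the sets of marks with given digit counts.

Given the classes of all balls, the terms of the second sum are independent and centered. By the Mecke formula, its second moment is at most $2c^{3K}\chi$. Here $\chi$ is the probability that a pair of suffixes, drawn independently from $(\gamma^*)^{\otimes K'}$, is equal or connected in the coarse multigraph. Hence
$$d_{\rm iso}(P_o,P_e)^2\le Cc^{3K}\big(B+\sup_s\chi\big). \tag{8}$$

*Step 3: $B$ is exponentially small.* Call a mark *near* if its type is within $\epsilon$ of $\gamma^*$. Since $w^3=(\gamma^*)^{\otimes m}$, applying Cauchy–Schwarz separately to near marks and to the rest gives
$$B\le2\max_\alpha\frac{\sum_{\alpha,\text{ near}}w}{\sum_\alpha w}+2\,(\gamma^*)^{\otimes m}(\text{not near}).$$
The last term is exponentially small in $m$.

The marks of type $\gamma$ have total $w$-weight $m^{O(1)}e^{m\Phi(\gamma)}$, where $\Phi(\gamma)=H(\gamma)+\sum\gamma_{xy}\log\theta_{xy}$. The gradient of $\Phi$ at $\gamma^*$ is $-2\log\theta_{xy}-1$. Some $2\times2$ minor of $\Theta$ is nonzero. On that minor, one of the sign patterns $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ is a direction in which $\Phi$ strictly increases.

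For small $\epsilon$, moving $\lfloor\epsilon m\rfloor$ units in this direction preserves the marginals of any near type and multiplies its total weight by at least $e^{\beta m}$. Thus $B\le Ce^{-\beta m}$.

*Step 4: $\chi$ is exponentially small.* Apply the minimax theorem to (1) for $\Theta_1$. It gives $L$ and $w_1\ge\dots\ge w_L>0$, after discarding trailing zero weights, for which (4) is negative. So the corresponding vectors $f_j$ satisfy
$$\sum_x\nu_x\log(\Theta_1f_1)(x)<0.$$

Take the union of $2L$ independent coarse multigraphs. Ignoring directions, its Poisson intensities are at most $D\,\Theta_1^{\otimes K'}$, where $D=8L\,S_1(\Theta_1)^m$. Let $y_j(u)$ be the probability that a walk of $L-j$ distinct balls starts at $u$. Then $y_L=1$, and the Mecke formula gives
$$y_j\le\min\big(1,\ D\,\Theta_1^{\otimes K'}y_{j+1}\big).$$
Since $\min(1,z)\le z^{t}$ for $0\le t\le1$, induction yields $y_j\le D^{L-j}f_j^{\otimes K'}$ for $j\ge1$. Therefore
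$$y_0(u)\le\min\Big(1,\ D^L\prod_k(\Theta_1f_1)(u_k)\Big).$$
For small $\epsilon_0$, Hoeffding's inequality gives $\mathbb E\,y_0(u)\le Ce^{-\beta K}$ when $u\sim\nu^{\otimes K'}$.

Let $q(u,v)$ be the probability that distinct $u,v$ are connected in one coarse multigraph, and set $q(u,u)=0$. Let $u_0,\dots,u_{2L}$ be the stationary reversible chain with pair law $(\gamma^*)^{\otimes K'}$. If $u_{j-1}$ and $u_j$ are distinct and connected in copy $j$ for every $j$, then a walk of $L$ distinct balls starts at $u_0$. Hence
$$\big(\mathbb E\,q(u_0,u_1)\big)^{2L}\le\mathbb E\prod_{j=1}^{2L}q(u_{j-1},u_j)\le\mathbb E\,y_0(u_0).$$
The first inequality is Jensen's inequality for the spectral measure of the self-adjoint operator with kernel $q(u,v)\Pr(u_1=v\mid u_0=u)$. Also $\Pr(u_0=u_1)=(\operatorname{tr}\gamma^*)^{K'}$ is exponentially small. So $\chi\le Ce^{-\beta K}$.

These constants do not depend on $s$ or on $c\le c_1$. By (8), $d_{\rm iso}\to0$ whenever $c^3<e^\beta$. ∎

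**Proof of Corollary 2:** Let $(X,Y)\sim\gamma^*$, with cell probabilities $g_1,\dots,g_4$, and let $D$ indicate $X\ne Y$. The variables $X,Y,D$ realize the three pairings of the four cells. Since $\prod_{j\ne i}(g_i+g_j)\ge g_i^2$,
$$H(X)+H(Y)+H(D)=-\sum_ig_i\log\prod_{j\ne i}(g_i+g_j)\le2H(X,Y).$$
The ordering of the seed entries places $\Pr(D=1)$ between $\Pr(X=2)$ and $\Pr(X=1)$. So $H(D)\ge H(X)=H(Y)$, and therefore $H(Y|X)\ge H(X,Y)/3$. By (3), $\kappa^3\ge S_3$. Apply Theorem 2 when $S_3>1$ and Corollary 1 when $S_3<1$. ∎
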